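# Preferred Answer Sets for General Conflicts: NP-Completeness and a Quadratic Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferences on rules select among the answer sets of a logic program. Šimko's semantics $\mathcal{PAS}_G$ makes the selection declaratively, handles indirect conflicts, and disregards preferences where there is no conflict. Šimko placed the existence of a preferred answer set of a finite propositional program in $\Sigma_3^P$ and asked whether the problem is $\Sigma_3^P$-hard. We show that it is NP-complete. A preferred answer set can be verified in quadratic time, and a quadratic-time transformation to programs without preferences captures the semantics exactly. The exponent two is optimal for verification under the Strong Exponential Time Hypothesis, and for the running time of a transformation under its nondeterministic version. The upper bounds come from a greatest fixpoint characterization. It also shows that an answer set is preferred under every preference relation iff the well-founded model is total. Finally, we consider all six ways of choosing the two quantifiers in Šimko's definition of overriding. The existence problem is NP-complete for two of them and $\Sigma_2^P$-complete for the other four.

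## 1 Introduction

When two rules of a logic program exclude each other, a preference says which of them should be used. A preference relation may also order rules that do not exclude each other, for instance when it is generated automatically. A semantics then has to tell the two situations apart.

**Example 1.** Consider the program

$$
\begin{array}{lll}
r_1:\ a \leftarrow \mathit{not}\ b \qquad & r_3:\ c \leftarrow \mathit{not}\ a \qquad & r_5:\ e \leftarrow \mathit{not}\ d\\
r_2:\ b \leftarrow \mathit{not}\ a & r_4:\ d \leftarrow \mathit{not}\ c &
\end{array}
$$

with $r_2<r_1<r_3$ and $r_4<r_5$, where greater rules are preferred. Its answer sets are $S_1=\{a,d\}$ and $S_2=\{b,c,e\}$. The rules $r_1$ and $r_2$ exclude each other and $r_1$ is preferred, so we expect $S_1$. In $S_1$ the rule $r_4$ blocks the more preferred $r_5$. This should do no harm, since $r_5$ cannot block $r_4$ in return.

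Earlier work offers two kinds of semantics relevant here. The prescriptive ones (Brewka and Eiter 1999; Wang, Zhou, and Lin 2000; Delgrande, Schaub, and Tompits 2003) read preferences as an order of rule application. They stay in NP, but they can reject the only answer set of a stratified program.

Šimko (2014) proposed two descriptive semantics. The first, $\mathcal{PAS}_G$, compares sets of rules called fragments. It agrees with the answer set semantics on stratified programs, and it selects $S_1$ above. However, a program may have exponentially many fragments, and the definition quantifies over them twice. Šimko's Proposition 10 puts the existence problem in $\Sigma_3^P$, and the matching hardness is left open. We know of no later improvement. The second semantics, $\mathcal{PAS}_{GNO}$, was introduced as an approximation of the first that lies in NP and can be compiled to programs without preferences. It selects nothing in Example 1.

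Our goal is to show that these computational properties need no approximation. For a finite propositional program $P$ with $m$ rules and size $\|P\|$, we prove the following.

1. Existence of a preferred answer set under $\mathcal{PAS}_G$ is NP-complete, also for total orders. Verification takes time $O(m\|P\|)$ (Theorem 3). Hence existence is not $\Sigma_3^P$-hard unless the polynomial hierarchy collapses to NP.
2. The preferred answer sets correspond one-to-one to the answer sets of a program that can be built in time $O(m\|P\|)$ (Theorem 2). Šimko's transformation for $\mathcal{PAS}_{GNO}$ has the same size bound.
3. Neither running time can be lowered to $O(\|P\|^{2-\varepsilon})$, assuming respectively the Strong Exponential Time Hypothesis and its nondeterministic version (Theorem 4).
4. Among programs that have an answer set, those on which preferences never have an effect are exactly those with a total well-founded model (Theorem 5). This sharpens Šimko's result on stratified programs.
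5. Of the five other choices of quantifiers in the definition of overriding, one gives an NP-complete existence problem and four give a $\Sigma_2^P$-complete one (Theorem 6).

Section 2 recalls the definitions. Section 3 develops the fixpoint characterization, the transformation and their consequences. Section 4 treats the other notions of overriding. Section 5 relates our techniques to earlier ones, and Section 6 applies them to Šimko's motivating program.

## 2 Preliminaries

We use the definitions and most of the notation of Šimko (2014).

### Syntax

A *literal* is a propositional atom $a$ or its strong negation $\neg a$. A *rule* $r$ has the form
$$l_0\leftarrow l_1,\dots,l_j,\mathit{not}\ l_{j+1},\dots,\mathit{not}\ l_k,$$
where the $l_i$ are literals. We put $head(r)=l_0$, $body^+(r)=\{l_1,\dots,l_j\}$ and $body^-(r)=\{l_{j+1},\dots,l_k\}$, and write $body(r)$ for the whole right-hand side. For a set of rules $X$, $head(X)$ is the set of their heads.

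A *program* $P$ is a finite set of rules. Throughout, $m=|P|$, and $\|P\|$ is the number of literal occurrences in $P$. A *program with preferences* is a pair $\mathcal P=(P,<)$, where $<$ is a strict partial order on $P$. The order is given as a list of pairs or, if it is total, as a sorted list of rules. Running times refer to a random access machine.

A rule $p$ *defeats* $r$ iff $head(p)\in body^-(r)$. A set of rules defeats, or is defeated, iff one of its members does, or is.

### Answer Set Semantics

For $Z\subseteq P$ let $\mathcal Q_0(Z)=\emptyset$ and
$$\mathcal Q_i(Z)=\{r\in Z: body^+(r)\subseteq head(\mathcal Q_{i-1}(Z))\}.$$
The sequence increases and is constant from $i=m$ on. We denote its limit by $\mathcal Q(Z)$. The operator $\mathcal Q$ is monotone. Like the least model of a positive program, $\mathcal Q(Z)$ is computable in linear time (Dowling and Gallier 1984).

A set $X\subseteq P$ is a *fragment* iff $\mathcal Q(X)=X$. Equivalently, $X$ can be listed so that every positive body consists of heads of earlier rules. A fragment may defeat itself. Unions of fragments are fragments, and $\mathcal Q(Z)$ is the greatest fragment contained in $Z$. We write $F(Z)$ for the set of fragments contained in $Z$.

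Let
$$\Gamma(X)=\mathcal Q(\{r\in P: X\text{ does not defeat }r\}).$$
A *generating set* is a set $R$ with $\Gamma(R)=R$. An *answer set* is a set $S=head(R)$, where $R$ is a generating set, that contains no pair $a,\neg a$. These are the consistent answer sets of Gelfond and Lifschitz (1991), and $\mathcal{AS}(P)$ denotes the set of them. An answer set $S$ has exactly one generating set, namely
$$G_P(S)=\{r\in P: body^+(r)\subseteq S,\ body^-(r)\cap S=\emptyset\}.$$

**Proposition 1.** *A generating set $R$ defeats a fragment $X$ iff $X\not\subseteq R$.*

*Proof.* Since $R=\Gamma(R)$, it defeats none of its own rules. If $R$ does not defeat $X$, then $X=\mathcal Q(X)\subseteq\Gamma(R)=R$. ∎

### Preferred Answer Sets

**Notation 1.** For fragments $X$ and $Y$, let $A(X,Y)$ be the set of rules of $X$ defeated by $Y$. Let $B(X,Y)$ be the set of rules of $Y$ defeated by $X$.

**Definition 1 (Override; Šimko 2014).** $X$ *overrides* $Y$ iff $A(X,Y)$ and $B(X,Y)$ are non-empty and
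$$\forall r\in A(X,Y)\ \ \exists p\in B(X,Y):\ p<r.$$

Overriding is asymmetric. If $X$ and $Y$ overrode each other, the finite non-empty set $A(X,Y)\cup B(X,Y)$ would have no minimal element.

**Definition 2 (Preferred answer set; Šimko 2014).** For $E\subseteq F(P)$, let $\mathcal P^E$ consist of the fragments $X$ that override every $Y\in E$ that defeats $X$. A consistent set $S$ of literals belongs to $\mathcal{PAS}_G(\mathcal P)$ iff $S=head(\bigcup E)$ for some $E$ with $\mathcal P^E=E$.

## 3 A Fixpoint Approach to General Conflicts

### Alternative Definition of Preferred Answer Sets

We first make the quantifiers of Definition 2 explicit.

**Definition 3 (Resisting fragment).** Let $R$ be a generating set and $X$ a fragment. A fragment $Y\in F(R)$ *refutes* $X$ iff $Y$ defeats $X$ and $X$ does not override $Y$. We say that $X$ *resists* $R$ iff no $Y\in F(R)$ refutes $X$.

The next statement follows from Šimko's Propositions 1 and 4. We include a proof because Section 4 reuses it.

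**Proposition 2.** *$S\in\mathcal{PAS}_G(\mathcal P)$ iff $S$ is an answer set and every fragment that resists $R=G_P(S)$ is contained in $R$.*

*Proof.* Let $\mathcal P^E=E$ and $R=\bigcup E$. Suppose that $Y\in E$ defeats $X\in E$. Then $X$ overrides $Y$. In particular $X$ defeats $Y$, so $Y$ overrides $X$, contrary to asymmetry. Thus the fragment $R$ does not defeat itself, and $R\subseteq\Gamma(R)$. No member of $E$ defeats a fragment contained in $\Gamma(R)$, so $F(\Gamma(R))\subseteq E$. It follows that $R=\Gamma(R)$ and $E=F(R)$.

It remains to decide for which generating sets $R$ we have $\mathcal P^{F(R)}=F(R)$. The left-hand side is the set of fragments that resist $R$, and it includes $F(R)$ by Proposition 1. So equality holds iff every resisting fragment is contained in $R$. ∎

The existence problem therefore asks for some $R$ such that every fragment $X\not\subseteq R$ is refuted by some $Y$. This is the form behind the $\Sigma_3^P$ bound. We remove the search for $Y$ first, and then the search for $X$.

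**Definition 4 (The operator $\Phi$).** Fix a generating set $R$. For $X\subseteq P$ and $r\in P$ let

$$
\begin{aligned}
T_r(X)&=\mathcal Q(\{p\in R: p\not<r\ \text{ or }\ X\text{ does not defeat }p\}),\\
D(X)&=\{r\in P: T_r(X)\text{ defeats }r\},\\
\Phi(X)&=\mathcal Q(P\setminus D(X)).
\end{aligned}
$$

Informally, $T_r(X)$ is the part of $R$ that can be used against $r$ without giving $X$ a reply. Since $T_r(X)\subseteq R$, every rule of $D(X)$ is defeated by $R$. In particular $D(X)\cap R=\emptyset$.

**Proposition 3.** *For a fragment $X$ the following are equivalent: (i) $X$ resists $R$; (ii) $X\cap D(X)=\emptyset$; (iii) $X\subseteq\Phi(X)$.*

*Proof.* Let $r\in X\cap D(X)$. The fragment $Y=T_r(X)$ defeats $r$, and $B(X,Y)$ contains no $p<r$. Hence $Y$ refutes $X$.

Conversely, let $Y\in F(R)$ refute $X$. Then there is $r\in A(X,Y)$ such that no $p\in B(X,Y)$ satisfies $p<r$. (If $B(X,Y)$ is empty, any $r\in A(X,Y)$ will do.) As $Y$ is a fragment, $Y\subseteq T_r(X)$. So $r\in X\cap D(X)$.

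Finally, (ii) and (iii) are equivalent because $\Phi(X)$ is the greatest fragment disjoint from $D(X)$. ∎

If $X\subseteq X'$, then $T_r(X')\subseteq T_r(X)$ for each $r$. Hence $D(X')\subseteq D(X)$ and $\Phi(X)\subseteq\Phi(X')$. So $\Phi$ is monotone, and the sequence
$$C_0=P,\qquad C_{i+1}=\Phi(C_i)$$
descends to the greatest fixpoint of $\Phi$ in at most $m$ steps. We denote this fixpoint by $C(R)$. By induction on $i$, every $X$ with $X\subseteq\Phi(X)$ is contained in each $C_i$, and so in $C(R)$.

**Theorem 1.** *Let $S$ be an answer set of $P$ and $R=G_P(S)$. Then $C(R)$ is the greatest fragment that resists $R$, and it contains $R$. Moreover, $S\in\mathcal{PAS}_G(\mathcal P)$ iff $C(R)=R$.*

*Proof.* The set $C(R)=\Phi(C(R))$ is a fragment. By Proposition 3 it resists $R$ and contains every fragment that resists $R$. One of these fragments is $R$ itself. The last claim now follows from Proposition 2. ∎

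**Example 2 (Example 1 continued).** The generating set of $S_1$ is $R_1=\{r_1,r_4\}$. The set $C_0=P$ defeats both of its rules. Hence $T_{r_2}(C_0)=R_1$, $T_{r_3}(C_0)=\{r_4\}$ and $T_{r_5}(C_0)=\{r_1\}$, and only $r_2$ is removed. Without $r_2$ nothing defeats $r_1$, so $r_3$ is removed next. Then nothing defeats $r_4$, and $r_5$ is removed. Thus $C(R_1)=R_1$, and $S_1$ is preferred.

For $R_2=\{r_2,r_3,r_5\}$ only $r_4$ is ever removed. We get $C(R_2)=R_2\cup\{r_1\}$, so $S_2$ is not preferred.

### Transformation

A direct encoding of the sequence $C_i$ would need a copy of $P$ for every pair $(i,r)$, and would have cubic size. We avoid this by deriving the complement of $C(R)$. Both the set of removed rules and the sets $T_r(C_i)$ grow with $i$, so a single positive recursion can compute them together.

**Notation 2.** We use new atoms $n_r$, $x^r$, $\mathit{out}_r$, $\mathit{safe}_r$, $\mathit{off}_{r,i}$, $\mathit{no}_{x,i}$ and $\mathit{inc}$. For a set $L$ of literals, $L^r=\{x^r:x\in L\}$. A set in a rule body stands for the conjunction of its members.

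**Definition 5 (Transformation).** The program $t_G(\mathcal P)$ consists of $P$ and the following rules. Here $p,r\in P$, the literal $x$ occurs in $P$, and $1\le i\le m$.

$$
\begin{array}{rrcll}
(1)& n_r&\leftarrow& body(r)\\
(2)& head(p)^r&\leftarrow& body^+(p)^r,\ n_p &\text{if } p\not<r\\
(3)& head(p)^r&\leftarrow& body^+(p)^r,\ n_p,\ \mathit{safe}_p &\text{if } p<r\\
(4)& \mathit{out}_r&\leftarrow& x^r &\text{if } x\in body^-(r)\\
(5)& \mathit{no}_{x,0}&\leftarrow&\\
(6)& \mathit{off}_{r,i}&\leftarrow& \mathit{out}_r\\
(7)& \mathit{off}_{r,i}&\leftarrow& \mathit{no}_{x,i-1} &\text{if } x\in body^+(r)\\
(8)& \mathit{no}_{x,i}&\leftarrow& \{\mathit{off}_{q,i}: q\in P,\ head(q)=x\}\\
(9)& \mathit{safe}_p&\leftarrow& \{\mathit{no}_{y,m}: y\in body^-(p)\}\\
(10)& \mathit{inc}&\leftarrow& \mathit{not}\ n_r,\ \mathit{not}\ \mathit{off}_{r,m},\ \mathit{not}\ \mathit{inc}
\end{array}
$$

Rules (1) record a generating set $R$. Rules (2)–(4) compute the sets $T_r$ and $D$. Rules (5)–(8) find what cannot be derived in $i$ rounds once $D$ is deleted. Rules (9) mark the rules that are no longer defeated, which feeds back into (3). Rules (10) demand that $C(R)\subseteq R$.

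**Proposition 4.** *Let $R$ be a generating set. Let $M$ be the least model of the rules (2)–(9) and the facts $n_r$ for $r\in R$. Then $C(R)=\{r\in P:\mathit{off}_{r,m}\notin M\}$.*

*Proof.* For $W\subseteq P$, put $X_W=\mathcal Q(P\setminus W)$. Let $M_W$ be the least model of the same program with the rules (4) replaced by the facts $\mathit{out}_r$, $r\in W$. Induction on $i$, using (5)–(8), gives

$$
\begin{aligned}
\mathit{off}_{r,i}\in M_W&\iff r\notin\mathcal Q_i(P\setminus W),\\
\mathit{no}_{x,i}\in M_W&\iff x\notin head(\mathcal Q_i(P\setminus W)).
\end{aligned}
$$

By (9), $\mathit{safe}_p\in M_W$ iff $X_W$ does not defeat $p$. By (2) and (3), $x^r\in M_W$ iff $x\in head(T_r(X_W))$. Consequently,
$$M_W\text{ satisfies the rules (4)}\iff D(X_W)\subseteq W.\tag{$*$}$$

Now take $W=\{r:\mathit{out}_r\in M\}$. Then $M_W\subseteq M$, and the two models contain the same $\mathit{out}$ atoms. So $M_W$ satisfies (4), and minimality of $M$ gives $M=M_W$. It suffices to show that $X_W=C(R)$.

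By $(*)$ we have $D(X_W)\subseteq W$. Hence $X_W\subseteq\Phi(X_W)$, and so $X_W\subseteq C(R)$.

For the other inclusion let $W'=D(C(R))$. Then $X_{W'}=\Phi(C(R))=C(R)$, so $M_{W'}$ satisfies (4) by $(*)$. Therefore $M\subseteq M_{W'}$ and $W\subseteq W'$. This gives $C(R)=X_{W'}\subseteq X_W$. ∎

**Theorem 2.** *The program $t_G(\mathcal P)$ has size $O(m\|P\|)$ and can be constructed in time $O(m\|P\|)$. Deleting the new atoms is a bijection from $\mathcal{AS}(t_G(\mathcal P))$ onto $\mathcal{PAS}_G(\mathcal P)$.*

*Proof.* Rules (2) and (3) have total size $O(\|P\|)$ for each $r$. Rules (6)–(8) have total size $O(\|P\|)$ for each $i$. All other rules together have size $O(\|P\|)$. The relation $<$ can be tabulated in time $O(m^2)$, and $m\le\|P\|$.

No added rule has a literal of $P$ in its head. By the splitting theorem (Lifschitz and Turner 1994), the answer sets of $P$ together with (1)–(9) arise by choosing $S\in\mathcal{AS}(P)$ and evaluating the added rules relative to $S$. This turns (1) into the facts $n_r$ for $r\in R=G_P(S)$. The rules (2)–(9) are positive, so $S$ has the unique extension $S\cup M$, with $M$ as in Proposition 4.

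The rules (10) act as constraints. They discard $S\cup M$ iff some rule belongs to $C(R)\setminus R$. By Theorem 1, this happens iff $S$ is not preferred. ∎

### Properties

We can now settle the complexity of the semantics. *Verification* is the problem of deciding whether a given set of literals is a preferred answer set.

**Theorem 3.** *The following hold for $\mathcal{PAS}_G$.*

*(i) Verification takes time $O(m\|P\|)$ and is P-complete.*

*(ii) Deciding whether a preferred answer set exists is NP-complete. Deciding whether a literal belongs to some preferred answer set is NP-complete, and to all of them coNP-complete.*

*(iii) The statements in (ii) remain true when $<$ is required to be total.*

*Proof.* Membership: Given $S$, compute $R=G_P(S)$ and check that $S$ is consistent, $R=\Gamma(R)$ and $head(R)=S$. Then compute the least model of Proposition 4 in time $O(m\|P\|)$, and test whether $C(R)=R$. Guessing $S$ gives the upper bounds in (ii) and (iii).

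Hardness: If $<$ is empty, nothing is overridden, so $\mathcal{PAS}_G(\mathcal P)=\mathcal{AS}(P)$ by Propositions 1 and 2. Existence of an answer set is NP-hard already without strong negation (Marek and Truszczyński 1991). Asking about a newly added fact, or about an atom that does not occur, gives the other two lower bounds in (ii).

Deciding whether a positive program derives an atom $g$ is P-hard (see Dantsin et al. 2001). Add $a\leftarrow g$ for every atom $a$. The set of all atoms is then an answer set iff $g$ was derivable. This completes (i).

For (iii), let $P$ have no strong negation, and take new atoms $x',x''$ for each of its atoms $x$. Let $P'=P_1\cup P_2\cup P_3$, where

- $P_1$ is $P$ with every $\mathit{not}\ x$ replaced by $\mathit{not}\ x''$,
- $P_2$ consists of the rules $x''\leftarrow\mathit{not}\ x'$,
- $P_3$ consists of the rules $x'\leftarrow\mathit{not}\ x$.

An answer set of $P'$ contains $x''$ iff it contains $x$. So the answer sets of $P'$ are the sets $S\cup\{x'':x\in S\}\cup\{x':x\notin S\}$ with $S\in\mathcal{AS}(P)$. Order $P'$ totally, with $P_1$ below $P_2$ and $P_2$ below $P_3$. It suffices to show that every answer set of $P'$ is preferred.

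Let $X$ resist a generating set $R$ of $P'$. Suppose that $R$ defeats $r\in P_1\cup P_2$. It does so by a greater rule with an empty positive body. That rule belongs to $T_r(X)$, so $r\in D(X)$ and $r\notin X$. Thus $R$ does not defeat the fragment $X\cap(P_1\cup P_2)$, which is therefore contained in $R$.

Rules of $P_1$ are defeated only by rules of $P_2$. Hence $X$ does not defeat the fragment $R\cap P_1$, and $R\cap P_1\subseteq T_r(X)$ for every $r$. A rule of $P_3$ defeated by $R$ is defeated by $R\cap P_1$, so it too lies in $D(X)$ and outside $X$. We conclude that $R$ does not defeat $X$, and $X\subseteq R$. ∎

Next we ask whether quadratic time is necessary. The Strong Exponential Time Hypothesis, SETH, says that for every $\delta>0$ there is $w$ such that satisfiability of $w$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$ (Impagliazzo and Paturi 2001). NSETH says the same of nondeterministic algorithms for unsatisfiability (Carmosino et al. 2016).

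**Theorem 4.** *Let $0<\varepsilon<1$. The following hold even if $<$ is required to be total.*

*(i) Under SETH, verification for $\mathcal{PAS}_G$ cannot be done in time $O(\|P\|^{2-\varepsilon})$.*

*(ii) Under NSETH, no algorithm running in time $O(\|P\|^{2-\varepsilon})$ transforms every $\mathcal P$ into a propositional program that has an answer set iff $\mathcal{PAS}_G(\mathcal P)\ne\emptyset$.*

*Proof.* Let $\varphi$ be a CNF formula with $k$ clauses and an even number $v$ of variables. As in Williams (2005), split the variables into two halves. Let $\alpha_1,\dots,\alpha_N$ and $\beta_1,\dots,\beta_N$ be the assignments to the two halves, where $N=2^{v/2}$. We may assume that no $\beta_j$ satisfies all clauses on its own, since this can be tested in time $N\cdot\mathrm{poly}(v,k)$.

For $1\le i,j\le N$ and $1\le h\le k$, let $P$ contain the rules

$$
\begin{array}{rl}
p_i:& a_i\leftarrow\mathit{not}\ b_i\\
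r_i:& b_i\leftarrow\mathit{not}\ g\\
& z_h\leftarrow\{a_s:\alpha_s\text{ satisfies clause }h\}\\
& w_j\leftarrow z_h\qquad\text{if }\beta_j\text{ does not satisfy clause }h\\
& g\leftarrow w_1,\dots,w_N\\
c:& \mathit{inc}\leftarrow\mathit{not}\ g,\ \mathit{not}\ \mathit{inc}.
\end{array}
$$

Take a total order that begins $c<p_1<r_1<p_2<r_2<\dots<p_N<r_N$. We have $\|P\|=O(Nk)$.

Because of $c$, every generating set derives $g$. Hence the only generating set is $R=P\setminus\{c,r_1,\dots,r_N\}$. Put $Y_i=\mathcal Q(R\setminus\{p_i\})$. This fragment derives $z_h$ iff $\alpha_i$ does not satisfy clause $h$. So it derives $w_j$ iff $\alpha_i\cup\beta_j$ falsifies $\varphi$. Therefore $Y_i$ defeats $r_i$ iff $\alpha_i$ has no satisfying extension.

Suppose that $\alpha_i$ has a satisfying extension. For $X=\{r_i\}$ we get $T_{r_i}(X)=Y_i$, so $X$ resists $R$ by Proposition 3.

Conversely, let $X\not\subseteq R$ resist $R$. We have $T_c(X)=R$, so $c\notin X$. Let $i$ be least with $r_i\in X$. The only rule of $R$ that is below $r_i$ and defeated by $X$ is $p_i$. Hence $T_{r_i}(X)=Y_i$. This set does not defeat $r_i$, so $\alpha_i$ has a satisfying extension.

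Thus the unique answer set is preferred iff $\varphi$ is unsatisfiable. An algorithm as in (i) would decide satisfiability in time $2^{(1-\varepsilon/2)v}\mathrm{poly}(v,k)$. Given an algorithm as in (ii), we could run it, guess an answer set of its output, and check the guess in linear time. This would be a nondeterministic algorithm for unsatisfiability with the same time bound. ∎

Šimko's Proposition 9 says that preferences have no effect on stratified programs. The fixpoint characterization tells us exactly how far this extends.

The operator $\Gamma$ is antimonotone. Let $L$ and $U$ be the least and greatest fixpoints of $\Gamma^2$. Then $\Gamma(L)=U$, $\Gamma(U)=L$, and $L\subseteq R\subseteq U$ for every generating set $R$. In the well-founded model, with each $\neg a$ read as an atom, $head(L)$ is the set of true literals and $head(U)$ the set of literals that are not false (Van Gelder 1993). Since $\Gamma(X)$ depends only on $head(X)$, this model is total iff $L=U$. Stratified programs have total well-founded models.

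**Theorem 5.** *Let $S$ be an answer set of $P$. Then $S\in\mathcal{PAS}_G((P,<))$ for every preference relation $<$ iff the well-founded model of $P$ is total.*

*Proof.* Let $R=G_P(S)$. Fix any $<$ and put $C=C(R)$. From $R\subseteq C$ we get $\Gamma(C)\subseteq R$. The fragment $\Gamma(C)$ is not defeated by $C$, so $\Gamma(C)\subseteq T_r(C)$ for each $r$. Hence $D(C)$ contains every rule defeated by $\Gamma(C)$, and $C=\Phi(C)\subseteq\Gamma^2(C)$. This implies $C\subseteq U$. If $L=U$, then $U=R$, so $C=R$ and $S$ is preferred.

Conversely, let $p<r$ iff $p\in R$ and $r\notin R$. For $r\notin R$ we then have $T_r(U)\subseteq\Gamma(U)=L$, and $L$ defeats no rule of $U=\Gamma(L)$. Rules of $R$ never belong to $D(U)$. So $U\cap D(U)=\emptyset$, and $U$ resists $R$. If $S$ is preferred, then $U=R$, and hence $L=\Gamma(U)=R=U$. ∎

## 4 Other Approaches to Overriding

Definition 1 lifts a preference on rules to a preference on sets of rules by the quantifier prefix $\forall r\exists p$. In this section we determine how the complexity depends on that choice.

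**Definition 6 ($\pi$-override).** Let $\pi$ be one of the prefixes
$$\forall r\exists p,\quad \exists r\exists p,\quad \forall r\forall p,\quad \forall p\exists r,\quad \exists p\forall r,\quad \exists r\forall p,$$
where $r$ ranges over $A(X,Y)$ and $p$ over $B(X,Y)$. We say that $X$ *$\pi$-overrides* $Y$ iff both sets are non-empty and the formula $\pi\,(p<r)$ holds.

In this section, refuting and resisting refer to $\pi$-overriding. An answer set $S$ belongs to $\mathcal{PAS}_\pi(\mathcal P)$ iff every fragment that resists $G_P(S)$ is contained in $G_P(S)$.

Every prefix except $\exists r\exists p$ implies $\forall r\exists p$ or $\forall p\exists r$. Both of these give an asymmetric relation, as one sees by taking a minimal or a maximal rule of $A(X,Y)\cup B(X,Y)$. For these five prefixes, the proof of Proposition 2 shows that $\mathcal{PAS}_\pi$ is exactly Definition 2 with $\pi$-overriding. For $\exists r\exists p$, it is Definition 2 restricted to sets $E=F(R)$ with $R$ a generating set.

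**Theorem 6.** *For propositional programs with partially ordered preferences, the complexity of $\mathcal{PAS}_\pi$ is as follows.*

| Prefix $\pi$ | Verification | Existence |
|---|---|---|
| $\forall r\exists p$, $\exists r\exists p$ | P-complete | NP-complete |
| $\forall r\forall p$, $\forall p\exists r$, $\exists p\forall r$, $\exists r\forall p$ | coNP-complete | $\Sigma_2^P$-complete |

*Proof.* The prefix $\forall r\exists p$ is covered by Theorem 3. Throughout, $R$ denotes a generating set.

**The prefix $\exists r\exists p$.** Hardness follows from the empty preference relation, as before. For membership, call $(p,r)$ a *good pair* for $(X,Y)$ iff $r\in A(X,Y)$, $p\in B(X,Y)$ and $p<r$. Then $Y\in F(R)$ refutes $X$ iff it defeats $X$ and there is no good pair. A good pair stays good when $X$ or $Y$ grows.

We first show how to find a refuting fragment. For each literal $x$ in a negative body of $X$, let $A_x=\{r\in X:x\in body^-(r)\}$. Let $Y_x$ be the greatest fragment consisting of rules $p\in R$ such that

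- $head(p)=x$ or $p$ does not defeat $X$, and
- if $X$ defeats $p$, then $p$ is below no rule of $A_x$.

If $Y_x$ derives $x$, then $A(X,Y_x)=A_x$ and $Y_x$ refutes $X$. Conversely, let $Y$ refute $X$. List $Y$ in derivation order and cut the list after the first rule that defeats $X$. Let $x$ be the head of that rule. The resulting fragment $Y'$ has $A(X,Y')=A_x$ and no good pair. Hence $Y'\subseteq Y_x$, and $Y_x$ derives $x$. So it is enough to try the fragments $Y_x$.

Now start with $X=\mathcal Q(P)$. While some $Y$ refutes $X$, replace $X$ by $\mathcal Q(X\setminus A(X,Y))$. Any fragment $X'\subseteq X$ that meets $A(X,Y)$ is also refuted by $Y$. Hence all resisting fragments remain inside $X$. After at most $m$ rounds, $X$ is the greatest resisting fragment, and we test whether $X\subseteq R$.

**Membership for the other four prefixes.** It suffices to decide in polynomial time whether a given fragment $X$ is refuted. A resisting $X\not\subseteq R$ is then a certificate that $R$ is not preferred, which puts verification in coNP and existence in $\Sigma_2^P$.

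First test whether $\mathcal Q(\{p\in R: X\text{ does not defeat }p\})$ defeats $X$. If so, it refutes $X$. Otherwise every $Y\in F(R)$ that defeats $X$ has $B(X,Y)\ne\emptyset$, and we look for such a $Y$ that falsifies $\pi\,(p<r)$.

- $\forall r\forall p$. Falsity is preserved when $Y$ grows, so test $Y=R$.
- $\forall p\exists r$. For each $p\in R$ defeated by $X$, compute the greatest fragment in $F(R)$ that defeats no $r\in X$ with $p<r$. A refuting fragment exists iff, for some $p$, this fragment contains $p$ and defeats $X$.
- $\exists p\forall r$. Start with $Y=R$. While $Y$ defeats $X$ and some $p\in B(X,Y)$ is below all of $A(X,Y)$, replace $Y$ by $\mathcal Q(Y\setminus\{p\})$. No refuting $Y'\subseteq Y$ contains $p$, because $A(X,Y')\subseteq A(X,Y)$.
- $\exists r\forall p$. Start with $Y=R$. While some $r\in A(X,Y)$ is above all of $B(X,Y)$, delete from $Y$ the rules that defeat $r$ and apply $\mathcal Q$. No refuting $Y'\subseteq Y$ defeats $r$, because $B(X,Y')\subseteq B(X,Y)$.

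Both loops stop within $m$ rounds and keep all refuting fragments inside $Y$. At the end, either $Y$ refutes $X$, or $Y$ does not defeat $X$ and no refuting fragment exists.

**Hardness for the other four prefixes.** Let $\varphi(\vec x,\vec y)$ be a CNF formula with $k$ clauses, where $\vec y$ is non-empty. Deciding $\exists\vec x\,\forall\vec y\,\neg\varphi$ is $\Sigma_2^P$-hard. We treat each propositional literal $\ell$ and its complement $\bar\ell$ as two distinct atoms, and assignments as sets of literals. The program contains

$$
\begin{array}{ll}
\ell\leftarrow\mathit{not}\ \bar\ell&\text{for each literal }\ell\text{ over }\vec x\quad(\text{choice rules}),\\
z_h\leftarrow\ell&\text{for each literal }\ell\text{ of clause }h,\\
\mathit{sat}\leftarrow z_1,\dots,z_k.
\end{array}
$$

For each literal $\ell$ over $\vec y$ it also contains

$$
\begin{array}{ll}
p_\ell:\ e_\ell\leftarrow\mathit{not}\ f_\ell\qquad& s_\ell:\ f_\ell\leftarrow\ell,\ \mathit{sat}\\
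q_\ell:\ g_\ell\leftarrow e_\ell& c_\ell:\ \mathit{inc}\leftarrow\mathit{not}\ e_\ell,\ \mathit{not}\ \mathit{inc}\\
r_\ell:\ \ell\leftarrow\mathit{not}\ g_\ell.
\end{array}
$$

The only preferences are $p_\ell<r_{\ell'}$ for all $\ell'\ne\bar\ell$.

The rules $c_\ell$ force a generating set to contain every $p_\ell$. It then contains every $q_\ell$, and no $r_\ell$ or $s_\ell$. So there is exactly one generating set $R_\sigma$ for each assignment $\sigma$ to $\vec x$. It defeats precisely the rules $r_\ell$, the rules $c_\ell$, and the choice rules with heads outside $\sigma$. We claim that some fragment $X\not\subseteq R_\sigma$ resists $R_\sigma$ iff $\sigma$ extends to a model of $\varphi$.

Let $\sigma\cup\tau$ be a model of $\varphi$. Let $X=\mathcal Q(Z)$, where $Z$ consists of $R_\sigma$, the rules $r_\ell$ with $\ell\in\tau$, and all rules with an empty negative body. Then $X\not\subseteq R_\sigma$, and $X$ derives $f_\ell$ exactly for $\ell\in\tau$. Suppose that $Y\in F(R_\sigma)$ defeats $X$. Then $Y$ contains $q_\ell$, and hence $p_\ell$, for some $\ell\in\tau$. Thus
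$$\emptyset\ne A(X,Y)\subseteq\{r_\ell:\ell\in\tau\},\qquad \emptyset\ne B(X,Y)\subseteq\{p_\ell:\ell\in\tau\}.$$
Since $\tau$ has no complementary pair, every rule of $B(X,Y)$ is below every rule of $A(X,Y)$. So $X$ $\pi$-overrides $Y$ for every $\pi$, and $X$ resists $R_\sigma$.

Conversely, let $X\not\subseteq R_\sigma$ resist $R_\sigma$. The fragment $\{p_\ell\}$ defeats only $c_\ell$, and no rule is below $c_\ell$. Hence $X$ contains no $c_\ell$. In the same way, the opposite choice rule excludes from $X$ every choice rule with head outside $\sigma$. By Proposition 1, the set $\tau=\{\ell:r_\ell\in X\}$ is therefore non-empty.

For each $\ell\in\tau$, the fragment $\{p_\ell,q_\ell\}$ defeats $X$, so $X$ must defeat $p_\ell$. Hence $X$ derives $f_\ell$ and $\mathit{sat}$. It follows that every clause contains a literal of $\sigma\cup\tau$.

Suppose that both $\ell$ and $\bar\ell$ are in $\tau$.

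- For $Y=\{p_\ell,q_\ell,p_{\bar\ell},q_{\bar\ell}\}$ we get $A(X,Y)=\{r_\ell,r_{\bar\ell}\}$ and $B(X,Y)=\{p_\ell,p_{\bar\ell}\}$. This $Y$ refutes $X$ under $\forall r\forall p$, $\exists p\forall r$ and $\exists r\forall p$.
- For $Y=\{p_\ell,q_\ell,p_{\bar\ell}\}$ we get $A(X,Y)=\{r_\ell\}$ and the same $B(X,Y)$. This $Y$ refutes $X$ under $\forall p\exists r$.

So $\tau$ has no complementary pair, and $\sigma\cup\tau$ extends to a model of $\varphi$. This proves the claim.

A preferred answer set therefore exists iff $\exists\vec x\,\forall\vec y\,\neg\varphi$ holds. If $\vec x$ is empty, there is a single answer set, which is computable in polynomial time. It is preferred iff $\varphi$ is unsatisfiable, so verification is coNP-hard. ∎

## 5 Relation to Existing Approaches

The closest work is Šimko's semantics $\mathcal{PAS}_{GNO}$. It lets a rule $r$ be defeated only by $T_r^R=\mathcal Q(\{p\in R:p\not<r\})$. Our $T_r(X)$ refines this set: it withholds a less preferred rule only while $X$ defeats that rule. The atoms $n_r$ and $x^r$ and the rules (2) are taken from Šimko's transformation. The feedback through the rules (3)–(9) is what captures $\mathcal{PAS}_G$ exactly.

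The semantics of Delgrande et al., Wang et al., and Brewka and Eiter form a chain (Schaub and Wang 2003). Šimko showed that the first two are included in $\mathcal{PAS}_G$. By Theorem 3, moving from them to $\mathcal{PAS}_G$ does not take us out of NP.

The iteration of $\Phi$ is modelled on the alternating fixpoint of Van Gelder (1993). Setting aside rules that are both less preferred and defeated resembles the use of dominated rules in Brewka's (1996) well-founded semantics with preferences. Compiling preferences into ordinary programs goes back to Delgrande, Schaub, and Tompits (2003). Expressing underivability by positive rules with a step counter, as in (5)–(8), is a device known from meta-programming (Gebser, Kaminski, and Schaub 2011).

Fragments play the role that arguments play in structured argumentation, where there may also be exponentially many of them. Lehtonen, Wallner, and Järvisalo (2022) rephrase the stable semantics of ASPIC+ in terms of sets of defeasible elements. Under the weakest-link principle they obtain completeness for the second level of the polynomial hierarchy. Lehtonen et al. (2024) treat the last-link principle by the same method. The prefixes $\exists p\forall r$ and $\forall p\exists r$ are analogues of the elitist and democratic liftings used there. Those results concern a different defeat relation. Šimko's definition compares only the rules that the two fragments defeat in each other.

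## 6 An Example

We apply Theorem 1 to the car recommender of Šimko (2014), with abbreviated atoms. The system supplies the rules $r_i$ and the user supplies the rules $u_j$. We have $r_i<u_j$ for all $i$ and $j$.

$$
\begin{array}{ll}
r_1:\ \mathit{nice}(1)\leftarrow & u_1:\ \neg \mathit{rec}(2)\leftarrow \mathit{rec}(1)\\
r_2:\ \mathit{safe}(2)\leftarrow & u_2:\ \neg \mathit{rec}(1)\leftarrow \mathit{rec}(2)\\
r_3:\ \mathit{rec}(1)\leftarrow \mathit{nice}(1),\mathit{not}\ \neg \mathit{rec}(1)\quad & u_3:\ \mathit{rec}(1)\leftarrow \mathit{safe}(1),\mathit{not}\ \neg \mathit{rec}(1)\\
r_4:\ \mathit{rec}(2)\leftarrow \mathit{nice}(2),\mathit{not}\ \neg \mathit{rec}(2) & u_4:\ \mathit{rec}(2)\leftarrow \mathit{safe}(2),\mathit{not}\ \neg \mathit{rec}(2)
\end{array}
$$

The generating sets are $R_1=\{r_1,r_2,r_3,u_1\}$ and $R_2=\{r_1,r_2,u_2,u_4\}$.

For $R_1$ we have $T_{u_4}(P)=\{r_1,r_2\}$, because $P$ defeats $r_3$ and $r_3<u_4$. Hence $D(P)=\{r_4\}$ and $C_1=P\setminus\{r_4,u_3\}$. This set still defeats $r_3$ and is a fixpoint. It differs from $R_1$, so the answer set that recommends the first car is not preferred.

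For $R_2$ we have $T_{r_3}(P)=T_{u_3}(P)=R_2$. The facts $r_1$ and $r_2$ are below $u_3$, but they remain available because nothing defeats them. Hence $D(P)=\{r_3,u_3\}$ and $C_1=R_2$. The second car is recommended, as intended, and we did not have to list any fragments.

## 7 Conclusions

The fragments that resist a generating set have a greatest member, and a positive program of quadratic size computes its complement. This lowers the bound for the existence problem of $\mathcal{PAS}_G$ from $\Sigma_3^P$ to NP, where it is complete, and answers Šimko's question. It also allows an ordinary answer set solver to compute the semantics exactly. Under SETH and NSETH respectively, verification and transformation cannot be made polynomially faster than quadratic.

The result depends on the quantifiers in the definition of overriding. Four of the five alternatives lead to $\Sigma_2^P$-completeness.

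Two questions remain. Theorem 4 bounds the time needed to compute a transformation, and does not exclude a slower polynomial-time transformation with a smaller output. Also, the $\Sigma_2^P$-hardness proof uses incomparable rules, so it does not determine the complexity of those four variants on total orders.
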